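# The Trade-off between the Two Worlds in Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**

A best-of-both-worlds algorithm should be nearly optimal in both stochastic and adversarial environments without knowing which it faces. We determine when this is possible for linear bandits in the minimax sense, and what can be achieved when it is not. For every compact action set and every horizon $T$, the least worst-case stochastic regret of an algorithm with regret at most $R$ against adaptive adversaries is $\tilde\Theta(S^*+TW^2/R)$. Here $S^*$ is the stochastic minimax regret, $W$ is a Gaussian width of the sets of near-optimal actions, and $R$ ranges from three times the adversarial minimax regret to nearly $T$. Best of both worlds can consequently fail by polynomial factors. On the unit ball of a group norm in $\mathbb R^d$, the two minimax regrets are $\tilde\Theta(d^{2/3}\sqrt T)$ and $\tilde\Theta(d^{5/6}\sqrt T)$, yet every algorithm attaining the first has adversarial regret $\tilde\Omega(d\sqrt T)$.

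## 1 Introduction

In a linear bandit, a player repeatedly picks an action $a_t\in\mathcal A\subset\mathbb R^d$ and observes a loss with mean $\langle\ell_t,a_t\rangle$. The unknown vector $\ell_t$ is constant in a stochastic environment, and it may react to the past in an adversarial one. Best-of-both-worlds (BOBW) algorithms [Bubeck and Slivkins, 2012] aim to be nearly optimal in both cases.

Ito and Takemura [2023] constructed such an algorithm by exploration by optimization. It has adversarial regret $O(\sqrt{\alpha dT\log T})$ and stochastic regret $O(\beta d\log T)$. The parameters $\alpha$ and $\beta$ come from optimizing over sampling distributions with a prescribed mean, and they improve on structured action sets. This suggests a natural goal: one algorithm that attains, on any given action set, the best rate which that set permits in each world.

We show that this goal is unattainable, and we identify what is attainable. Let $S^*$ and $R^*$ be the stochastic and adversarial minimax regrets of $\mathcal A$. Let $S(R)$ be the least worst-case stochastic regret among algorithms with adversarial regret at most $R$. Our main result, Theorem 1, is

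$$S(R)=\tilde\Theta\left(S^*+\frac{T\,W(R/T)^2}{R}\right)\qquad\text{for } 3R^*\le R\le \frac{cT}{\log^4(ed)}. \tag{1}$$

The *cap width* $W$ is an explicit geometric quantity defined in Section 4.1. There is no assumption on the shape of $\mathcal A$ and no requirement that $T$ be large.

Table 1: Simultaneous regret bounds. The first two rows give instance-dependent stochastic bounds, in terms of the minimum gap $\Delta_{\min}$ and the optimal asymptotic constant $c^*$. The last two give worst-case bounds.

| Reference | Adversarial | Stochastic |
|---|---|---|
| Ito and Takemura [2023] | $O(d\sqrt{T\log T})$ | $O(d^2\log T/\Delta_{\min})$ |
| Zhao and Tan [2026] | $O(\sqrt{dT\log\lvert\mathcal A\rvert})$ | $O(c^*\log\lvert\mathcal A\rvert\log T)$ as $T\to\infty$ |
| Theorem 1 | $R$ | $\tilde\Theta(S^*+TW^2/R)$ |
| Corollary 1 | $O(d\sqrt{T\log T})$ | $\tilde O(S^*)$ |

Define the *price of both worlds* $\kappa$ as the least factor within which one algorithm can match both $S^*$ and $R^*$. Formula (1) gives a necessary and sufficient condition for $\kappa$ to be polylogarithmic, and it leads to $\kappa=\tilde O(d^{1/8})$ on every action set. Table 2 shows that the price can be polynomial. It also shows that a gap between $S^*$ and $R^*$ does not by itself force a price.

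Table 2: Two action sets, with logarithmic factors omitted.

| Action set | $S^*/\sqrt T$ | $R^*/\sqrt T$ | $W$ | $\kappa$ |
|---|---|---|---|---|
| Group-norm ball (Theorem 3) | $d^{2/3}$ | $d^{5/6}$ | $d^{5/6}$ | $d^{1/12}$ |
| Tree-code polytope (Theorem 4) | $d^{2/3}$ | $\ge d^{5/6}$ | $\le d^{2/3}$ | $1$ |

The second term in (1) is the cost of verification. An adaptive adversary can favor a hidden action while the player's observations have *exactly* the law of a stochastic environment. It can sustain this until exploration has revealed enough about the hidden action. A robust player must pay for that exploration in the stochastic environment too, and this can cost much more than finding a good action.

## 2 Related work

BOBW algorithms for multi-armed bandits either test for stochasticity and then switch [Bubeck and Slivkins, 2012] or use a self-bounding analysis [Zimmert and Seldin, 2021]. For linear bandits, see Lee et al. [2021], Dann et al. [2023], Ito and Takemura [2023], and Zhao and Tan [2026]. Our algorithm uses the test-and-switch scheme.

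Known obstructions for cumulative regret concern its logarithmic growth on a fixed instance. Auer and Chiang [2016] and Lee et al. [2021] show that stronger forms of adversarial guarantee cost extra logarithms of $T$. Theorem 14 of [arXiv:2612.50364] shows that robustness can cost a factor $\log|\mathcal A|$ over $c^*$. These results do not determine whether the two minimax rates of an action set are compatible. For multi-armed bandits and the hypercube, those rates agree up to logarithms.

Gaussian-width designs were used in stochastic linear bandits by Katz-Samuels et al. [2020] and Wagenmaker et al. [2021]. Maiti et al. [2026] showed that adaptive sampling can polynomially outperform fixed designs in best-arm identification. Our first example uses the same mechanism: estimating a norm is cheaper than learning its maximizing direction. See also [arXiv:2612.11476] on optimal-value estimation.

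Our adversary is a form of posterior matching [Shayevitz and Feder, 2011]. We pass from width to volume through $K$-convexity, as Dadush et al. [2018] do in discrepancy theory. Our second example uses tree codes [Schulman, 1996].

## 3 Problem setting

Let $d,T\ge2$. The action set $\mathcal A$ is compact and spans $\mathbb R^d$, and $\mathcal X=\operatorname{conv}\mathcal A$. For a set $K$, write $\|v\|_K=\sup_{x\in K}|\langle v,x\rangle|$. The set of loss vectors is $\mathcal L=\{\ell:\|\ell\|_{\mathcal X}\le1\}$.

In round $t$, the environment picks $\ell_t\in\mathcal L$ and the player simultaneously picks $a_t$. The player then observes $f_t\in[-1,1]$ with conditional mean $\langle\ell_t,a_t\rangle$. The regret is

$$\sup_{x\in\mathcal X}\mathbf E\sum_{t=1}^T\langle\ell_t,a_t-x\rangle .$$

**Regimes of environments** A stochastic environment has $\ell_t=\ell$ for all $t$. An adversarial environment may choose $\ell_t$ using past actions, past feedback, and private randomness. For an algorithm $\mathsf A$, let $\mathrm{Sto}(\mathsf A)\le\mathrm{Adv}(\mathsf A)$ be its worst-case regrets in the two regimes. Define

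$$S^*=\inf_{\mathsf A}\mathrm{Sto}(\mathsf A),\qquad R^*=\inf_{\mathsf A}\mathrm{Adv}(\mathsf A),$$

$$S(R)=\inf_{\mathsf A:\,\mathrm{Adv}(\mathsf A)\le R}\mathrm{Sto}(\mathsf A),\qquad \kappa=\inf_{\mathsf A}\max\left\{\frac{\mathrm{Sto}(\mathsf A)}{S^*},\frac{\mathrm{Adv}(\mathsf A)}{R^*}\right\}.$$

**Two reductions** The player can simulate any $x\in\mathcal X$ by drawing an action with mean $x$. It can also round $f_t$ to $\pm1$ while preserving the mean. We therefore allow actions in $\mathcal X$ and take $f_t\in\{\pm1\}$. A stochastic environment is then determined by $\ell$, and we denote its regret by $\mathrm{Reg}_{\mathsf A}(\ell)$.

**Notation** Put $L=\log(dT)$ and $D=\log(ed)$. The letters $c,C$ denote positive universal constants. The symbols $\lesssim$, $\tilde O$, $\tilde\Omega$, and $\tilde\Theta$ hide factors $CL^C$. The letter $g$ denotes a standard Gaussian vector. For a distribution $p$, let $\mu(p)=\mathbf E_p[a]$ and $H(p)=\mathbf E_p[aa^\top]$. Finally, $\Delta_\ell(x)=\langle\ell,x\rangle-\min_{\mathcal X}\langle\ell,\cdot\rangle$. If $\ell$ has a unique optimal action, $\Delta_{\min}$ is the infimum of $\Delta_\ell$ over the other elements of $\mathcal A$. Otherwise $\Delta_{\min}=0$.

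## 4 The optimal trade-off

### 4.1 Cap width and main result

A *cap* is a set $K_\ell(\varepsilon)=\{x\in\mathcal X:\Delta_\ell(x)\le\varepsilon\}$ with $\varepsilon>0$. Define

$$w(K)=\min_{p:\ \mu(p)\in K}\mathbf E\|H(p)^{-1/2}g\|_K,\qquad W(\varepsilon)=\sup_{\ell\in\mathcal L}w(K_\ell(\varepsilon)).$$

The minimum is over distributions on $\mathcal X$ with nonsingular $H(p)$. As in Ito and Takemura [2023], only the mean of $p$ is constrained, so $p$ may put a little mass on bad but informative actions. The minimum is attained because every cap spans $\mathbb R^d$, so the objective diverges as $H(p)$ becomes singular.

**Lemma 1.** *We have $\sqrt{2d/\pi}\le W(\varepsilon)\le d$. For $\varepsilon'\le\varepsilon$,*
$$W(\varepsilon)\le W(\varepsilon')\le\sqrt{\varepsilon/\varepsilon'}\,W(\varepsilon).$$
*Moreover, $S^*\ge c\min\{T,\sqrt{dT}\}$.*

**Theorem 1.** *The following hold for every action set and horizon.*

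*(i) If $R\ge3R^*$, then $S(R)\le9S^*+CL^5\,TW(R/T)^2/R$.*

*(ii) If $0<R\le cT/D^4$, then $S(R)\ge\max\{S^*,\ cD^{-9}\,TW(R/T)^2/R\}$.*

All proofs are in Appendix B.

### 4.2 Algorithm and regret analysis

Let $3R^*\le R\le2T$. Fix any algorithm $\mathsf A$, and a fallback algorithm with adversarial regret at most $R/2$. For large constants $C_1,C_2$, set

$$\rho=\lfloor R/(C_1L)\rfloor,\qquad \bar W=W(\rho/T).$$

If $\rho=0$ or $\rho^2<2C_2L^2\bar W^2T$, run the fallback alone. Otherwise use epochs $s=0,1,\dots$ with parameters

$$T_s=2^s\rho,\qquad \varepsilon_s=160\cdot2^{-s},\qquad \gamma_s=C_2L^2\bar W^2T_s/\rho^2.$$

Every epoch that starts has $T_s\le2T$, so $\gamma_s\le1$. There are at most $3L$ epochs. Let $p_{\rm G}$ be a G-optimal design on $\mathcal X$, and set $\hat\ell_0=0$. Epoch $s$ proceeds as follows.

1. Let $x_s$ minimize $\hat\ell_s$ over $\mathcal X$. Put $\Delta_s=\Delta_{\hat\ell_s}$ and $K_s=K_{\hat\ell_s}(\varepsilon_s)$.

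2. Choose $p_s$ to minimize $\Delta_s(\mu(p))$ subject to
$$\mathbf E\|H(p)^{-1/2}g\|_{K_s}\le4\bar W,\qquad H(p)\succeq\tfrac13\,4^{-s}H(p_{\rm G}). \tag{2}$$

3. In each of $T_s$ rounds, explore with probability $\gamma_s$: draw $a_t\sim p_s$ and set $h_t=\gamma_s^{-1}f_tH(p_s)^{-1}a_t$. Otherwise advance $\mathsf A$ by one step and set $h_t=0$.

4. After round $t$, raise an alarm if
$$\Big\|\sum_{u\le t,\ u\text{ in epoch }s}(h_u-\hat\ell_s)\Big\|_{K_s}>5\rho\quad\text{or}\quad\sum_{u\le t}\big(f_u-\langle h_u,x_{s(u)}\rangle\big)>\frac R8, \tag{3}$$
where $s(u)$ is the epoch of round $u$. After an alarm, run the fallback for all remaining rounds.

5. At the end of the epoch, choose $\hat\ell_{s+1}\in\mathcal L$ closest in $\|\cdot\|_{K_s}$ to the epoch average of $h_t$.

**Theorem 2.** *This algorithm has adversarial regret at most $R$. In every stochastic environment $\ell$, its regret is at most*
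$$9\,\mathrm{Reg}_{\mathsf A}(\ell)+CL^5\,W(R/T)^2\cdot T/R.$$
*If $R^2\ge CL^5\,TW(R/T)^2$, the last factor $T/R$ can be replaced by $\min\{T/R,1/\Delta_{\min}\}$.*

Taking the infimum over $\mathsf A$ proves Theorem 1(i), which is trivial when $R>2T$. The last assertion shows that a polylogarithmic regret bound for $\mathsf A$ is also preserved.

### 4.3 Lower bound

The optimality condition for $w(K)$ identifies directions that are expensive to explore and in which the cap has large volume.

**Lemma 2.** *Let $\varepsilon\le1$ and $W(\varepsilon)\ge6$. There are a cap $K$ of depth $\varepsilon$, a vector $\bar\ell$ with $\|\bar\ell\|_{\mathcal X}\le1/4$, and a linear map $B:\mathbb R^d\to\mathbb R^m$ with $1\le m\le d$ such that:*

*(a) $\Delta_{\bar\ell}\le\varepsilon$ on $K$, and $|Bx|^2\le CmD\,\varepsilon\,\Delta_{\bar\ell}(x)/W(\varepsilon)^2$ on $\mathcal X$;*

*(b) $m\operatorname{vol}(BK)^{1/m}\ge c\varepsilon/D^2$;*

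*(c) $\mathbf E\|B^\top g\|_K\le\varepsilon$.*

The adversary hides a uniformly random point of $BK$. In each round it adds a perturbation that favors this point but has mean zero given the player's history. Part (b) ensures that the perturbation keeps favoring the point until the player has learned $m$ nats about it. Part (a) turns that information into stochastic regret. Part (c) keeps the losses bounded.

### 4.4 Consequences for general action sets

**Lemma 3.** *For $\varepsilon\le1$,*
$$\min\{\varepsilon T,\ W(\varepsilon)^2\sqrt T/d\}\lesssim S^*\lesssim W(1/T)\sqrt T.$$

The upper bound is of the type proved by Wagenmaker et al. [2021].

**Corollary 1.** *The following hold for every action set and horizon.*

*(a) We have $\kappa\lesssim1$ if and only if $TW(R^*/T)^2\lesssim S^*R^*$ or $R^*\gtrsim T$.*

*(b) Some algorithm has stochastic regret $\tilde O(S^*)$ and adversarial regret $O(d\sqrt{T\log T})$.*

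*(c) We have $\kappa\lesssim d^{1/8}$.*

## 5 Regret bounds for concrete examples

**Group-norm ball** Let $n\ge2$, $k=n^2$, and $d=nk$. Write $x=(x^{(1)},\dots,x^{(n)})$ with $x^{(i)}\in\mathbb R^k$, and take $\mathcal X=\{x:\sum_i|x^{(i)}|\le1\}$.

**Theorem 3.** *For $T\ge d^2$, this set has $S^*=\tilde\Theta(d^{2/3}\sqrt T)$ and $R^*=\tilde\Theta(d^{5/6}\sqrt T)$. In the range of (1),*
$$S(R)=\tilde\Theta\big(d^{2/3}\sqrt T+d^{5/3}T/R\big).$$
*Furthermore, $\kappa=\tilde\Theta(d^{1/12})$, and $\mathrm{Sto}(\mathsf A)\lesssim S^*$ implies $\mathrm{Adv}(\mathsf A)\gtrsim d\sqrt T$.*

Thus Corollary 1(b) is tight up to logarithms, even on a set whose adversarial minimax regret is far below $d\sqrt T$. At $T=d^2$, the two minimax regrets are about $T^{5/6}$ and $T^{11/12}$. Every stochastically optimal algorithm nevertheless has nearly linear adversarial regret.

**Tree-code polytope** The width in (1) cannot be replaced by $R^*/\sqrt T$.

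**Theorem 4.** *For each $n\ge2$, there is a polytope of dimension $d=37n^3$ such that, for $T\ge d^9$,*
$$S^*=\tilde\Theta(d^{2/3}\sqrt T),\quad R^*\ge c\,d^{5/6}\sqrt T,\quad W(1/T)\lesssim d^{2/3},\quad\kappa\lesssim1.$$

On this polytope an adversary can present $n$ hard subproblems in succession, although any single cap leaves only logarithmically many of them hard.

## 6 Limitations and future work

The lower bound in Theorem 1 uses an adversary that sees past feedback, whereas Ito and Takemura [2023] describe the history by past actions and loss vectors only. The trade-off against weaker adversaries, especially oblivious ones, remains open.

We characterize the trade-off relative to $S^*$ and $R^*$, and give no general formula for these two values. The worst-case exponent of $d$ in $\kappa$ lies between $1/12$ and $1/8$, and we have not determined it. We have not optimized the logarithmic factors, and we make no claim of computational efficiency.

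## A Notation and standard facts

We write $\mathcal H_t=(a_u,f_u)_{u\le t}$, and use $h$ for differential entropy and $I$ for mutual information.

**(F1)** [Kiefer and Wolfowitz, 1960] If the span of a compact set $U$ has dimension $r$, some distribution $p$ on $U$ satisfies $aa^\top\preceq rH(p)$ for all $a\in U$. Such a $p$ is called G-optimal.

**(F2)** For a centered Gaussian $G$ and any seminorm, the moments of $\|G\|$ of order $q\ge1$ increase with the covariance. Also, $(\mathbf E\|G\|^q)^{1/q}\le C\sqrt q\,\mathbf E\|G\|$.

**(F3)** [Tropp, 2012] If independent $d\times d$ matrices satisfy $0\preceq Y_t\preceq I_d$ and $\sum_t\mathbf EY_t=I_d$, then $\mathbf E\exp\lambda_{\max}(\sum_tY_t)\le e^2d$.

**(F4)** [Pisier, 1989, Chapter 2] Let $N$ be a norm on $\mathbb R^d$. If $N(\phi(g))\le1$ almost surely and $A=\mathbf E[\phi(g)g^\top]$, then $\mathbf EN(Ag)\le CD$.

**(F5)** [Rogers and Shephard, 1957] A compact convex $K\subset\mathbb R^m$ satisfies $\operatorname{vol}(K-K)\le4^m\operatorname{vol}(K)$.

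**(F6)** A bounded random vector $y\in\mathbb R^m$ with a density can be coupled with $g$ so that
$$\mathbf E\langle g,y\rangle\ge m\,e^{h(y)/m}/\sqrt{2\pi e}.$$
To see this, apply the inequality $\min\mathbf E|y'-g|^2\le2D_{\rm KL}(y'\|g)$ of Talagrand [1996] to $y'=\sqrt{2\pi e}\,e^{-h(y)/m}y$, and expand both sides.

**(F7)** [Brascamp and Lieb, 1976] A density $e^{-|z|^2/2-V(z)}$ with $V$ convex has covariance at most the identity. Applied to exponential tilts, this gives $\mathbf Ee^{\langle u,z\rangle}\le e^{|u|^2/2}$ when $z$ is centered. The variational formula for relative entropy then gives $\mathbf E|\mathbf E[z\mid\mathcal H]|^2\le2I(z;\mathcal H)$.

**(F8)** For $\pm1$ variables with means $u$ and $v$, where $|v|\le1/2$, the relative entropy of the first with respect to the second is at most $(u-v)^2/(1-v^2)\le2(u-v)^2$.

## B Omitted proofs

### B.1 Proof of Lemma 1

A G-optimal design on $K$ gives $w(K)\le\sqrt d\,\mathbf E|g|\le d$. Every design satisfies $\max_{\mathcal X}x^\top H(p)^{-1}x\ge d$. Taking $\ell=0$ therefore gives $W(\varepsilon)\ge w(\mathcal X)\ge\sqrt{2d/\pi}$.

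Monotonicity follows from $K_\ell(\varepsilon)=K_{\varepsilon'\ell/\varepsilon}(\varepsilon')$. For the reverse inequality, give weight $\varepsilon'/\varepsilon$ to an optimal design for $K_\ell(\varepsilon)$ and the rest to a minimizer of $\ell$. Then apply (F2).

For the last claim, choose coordinates with $H(p_{\rm G})=I_d/d$. Then $|x|\le1$ on $\mathcal X$, with equality on the support of $p_{\rm G}$. Take $\ell=-\delta u$, where $u\sim p_{\rm G}$ and $\delta=\frac1{25}\min\{1,\sqrt{d/T}\}$. Under zero losses, $\mathbf E\langle u,a_t\rangle^2\le1/d$. By (F8) and Pinsker's inequality, the history under $\ell$ differs from that under zero losses by average total variation at most $1/25$. Hence $\mathbf E\langle u,a_t\rangle\le d^{-1/2}+2/25\le4/5$, and the regret is at least $\delta T/5$. ∎

### B.2 Proof of Theorem 2

If the fallback runs alone, Lemma 1 gives $R^2<CL^5TW(R/T)^2$. Its regret $R/2$ then satisfies the first two claims, and the third does not apply. Assume from now on that the epochs are used.

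**Caps and designs.** Let $K=K_\ell(\varepsilon)$, and let $x^*$ minimize $\ell$. Shrinking $x$ toward $x^*$ until it enters $K$ gives

$$|\langle v,x-x^*\rangle|\le2\|v\|_K\max\{1,\Delta_\ell(x)/\varepsilon\}. \tag{4}$$

If $\|\ell'-\ell\|_K\le\varepsilon/16$, then (4) gives $\Delta_{\ell'}(x^*)\le\varepsilon/8$, and therefore

$$|\Delta_{\ell'}(x)-\Delta_\ell(x)|\le\tfrac14\max\{\varepsilon,\Delta_\ell(x)\}. \tag{5}$$

If epoch $s$ ends without an alarm, then $\|\hat\ell_{s+1}-\hat\ell_s\|_{K_s}\le10\rho/T_s=\varepsilon_s/16$. By (5),

$$K_{s+1}\subseteq K_s,\qquad\Delta_{s+1}\le\tfrac54\max\{\varepsilon_s,\Delta_s\}. \tag{6}$$

Give weight $1/3$ to an optimal design for $K_s$, weight $4^{-s}/3$ to $p_{\rm G}$, and the rest to $x_s$. This mixture satisfies (2), because $\varepsilon_s\ge\rho/T$, and its mean lies in $K_s$. Hence $\mu(p_s)\in K_s$. By (2) and Lemma 1, every $a\in\mathcal X$ satisfies

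$$a^\top H(p_s)^{-1}a\le3d\,4^s\le N_s:=\gamma_sT_s=C_2L^2\bar W^24^s.$$

**Concentration.** We claim that, with probability at least $1-1/T$, the following hold in every round up to and including the alarm:

$$\Big\|\sum_{u\le t,\ u\text{ in epoch }s}(h_u-\ell_u)\Big\|_{K_s}\le\rho,\qquad\Big|\sum_{u\le t}(f_u-\langle\ell_u,a_u\rangle)\Big|\le\rho. \tag{7}$$

The second bound follows from Azuma's inequality. For the first, condition on the start of the epoch and put $H=H(p_s)$. Given the past and $\ell_u$, the vector $h_u$ has mean $\ell_u$. For every convex $\Phi$, symmetrization gives

$$\mathbf E\Phi(v+h_u-\ell_u)\le\mathbf E\Phi(v+2\sigma h_u)\le\mathbf E\Phi(v+\xi),\qquad\xi=\sqrt{2\pi}\,\gamma_s^{-1}\,b\,g_0\,H^{-1}a.$$

Here $\sigma$ is a random sign, and $b\sim\mathrm{Bernoulli}(\gamma_s)$, $g_0\sim N(0,1)$, and $a\sim p_s$ are independent. The second step uses $|f_u|=1$ and Jensen's inequality.

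The law of $\xi$ does not depend on the past, and the right side is convex in $v$. By backward induction, the moments of the epoch's stopped martingale $M$ are at most those of a sum of $T_s$ independent copies of $\xi$.

Given the variables $b$ and $a$, that sum is Gaussian with covariance at most $2\pi\lambda(T_s/\gamma_s)H^{-1}$, where

$$\lambda=\lambda_{\max}\Big(N_s^{-1}\sum_ub_uH^{-1/2}a_ua_u^\top H^{-1/2}\Big).$$

For $q=4L$, facts (F2) and (F3) give $(\mathbf E\|M\|_{K_s}^q)^{1/q}\le Cq\bar W\sqrt{T_s/\gamma_s}\le\rho/e$ if $C_2$ is large. Doob's inequality and a union bound over epochs prove (7).

On (7), the second statistic in (3) differs from $\sum_{u\le t}\langle\ell_u,a_u-x_{s(u)}\rangle$ by at most $(3L+1)\rho\le R/16$.

**Adversarial regret.** Assume (7), fix $x\in\mathcal X$, and put $m_s=\max\{1,\Delta_s(x)/\varepsilon_s\}$. Suppose $n_s$ rounds of epoch $s$ pass the tests. Over these rounds, $\|\sum_t(\ell_t-\hat\ell_s)\|_{K_s}\le6\rho$. By (4),

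$$\sum_t\langle\ell_t,x_s-x\rangle\le-n_s\Delta_s(x)+12\rho m_s.$$

For a complete epoch this is at most $160\rho-148\rho m_s$. For an incomplete epoch $s\ge1$, (6) bounds it by $30\rho m_{s-1}$, which the preceding epoch absorbs. Also $m_0=1$. The sum over all epochs is thus at most $480\rho L$.

The second test bounds $\sum_t\langle\ell_t,a_t-x_{s(t)}\rangle$ over the same rounds by $3R/16$. The alarm round and the failure of (7) each contribute at most $2$ in expectation. The fallback contributes at most $R/2$, since a shorter run can be padded with zero losses. The total is at most $R$ if $C_1$ is large.

**Stochastic regret.** On (7), we have $\|\hat\ell_s-\ell\|_{K_s}\le4\cdot2^{-s}$. This is clear for $s=0$. For later epochs, step 5 gives $\|\hat\ell_{s+1}-\ell\|_{K_s}\le2\cdot2^{-s}$, and the caps are nested. Thus the first test never raises an alarm. Also, (5) gives $\Delta_\ell\le\frac54\varepsilon_s$ on $K_s$.

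Whether $\hat\ell_s$ satisfies this bound is determined before epoch $s$. The expected exploration cost is therefore at most

$$2+\tfrac54\sum_sN_s\varepsilon_s\le CL^2\bar W^2T/\rho\le CL^4W(R/T)^2T/R.$$

Let $Z$ be the sum of $\Delta_\ell(a_t)$ through the alarm round, or through round $T$ if there is no alarm. Then $\mathbf EZ$ is at most $\mathrm{Reg}_{\mathsf A}(\ell)$ plus the exploration cost. On (7), an alarm implies $Z\ge R/16$. The alarm probability is thus at most $16\mathbf EZ/R+1/T$, and the total regret is at most $9\mathbf EZ+1$.

**Gap dependence.** Write $\Delta=\Delta_{\min}>0$, and let $a^*$ be the optimal action. Epochs with $\varepsilon_s>\Delta/2$ have total exploration cost at most $CL^2\bar W^2/\Delta$.

In the other epochs, applying (5) to each action gives $x_s=a^*$ and $\Delta_\ell\le\frac54\Delta_s$ on $\mathcal X$. Put $\delta=4\Delta/5$, $\lambda=\varepsilon_s/\delta$, and $K'=K_{\hat\ell_s}(\delta)$. A point of $K_s$ puts weight at most $\lambda$ on actions other than $a^*$. Hence $K_s\subseteq(1-\lambda)a^*+\lambda K'$.

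Give weight $\lambda^2/3$ to an optimal design for $K'$, weight $4^{-s}/3$ to $p_{\rm G}$, and the rest to $a^*$. This mixture has width at most $\sqrt3(1+\bar W)\le4\bar W$, so it satisfies (2). Its estimated gap is at most $C4^{-s}/\Delta$. Each such epoch therefore costs at most $CL^2\bar W^2/\Delta$. Summing over epochs proves the last claim. ∎

### B.3 Proof of Lemma 2

Choose $K=K_\ell(\varepsilon)$ with $w:=w(K)\ge W(\varepsilon)/2\ge3$. Change coordinates so that an optimal design has $H=I_d$.

Let $\phi$ be the gradient of $\|\cdot\|_K$. It exists almost everywhere and takes values in $\tilde K=\operatorname{conv}(K\cup-K)$. The matrix $A=\mathbf E[\phi(g)g^\top]$ is the Hessian of $v\mapsto\mathbf E\|v+g\|_K$ at zero. It is therefore symmetric and positive semidefinite. By homogeneity, $\operatorname{tr}A=w$.

**Optimality.** The derivative of $H\mapsto\mathbf E\|H^{-1/2}g\|_K$ at $I_d$ is $-A/2$. Thus $\operatorname{tr}(AH(p))\le w$ whenever $\mu(p)\in K$. Mixing a point $x$ with a minimizer of $\ell$ gives

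$$x^\top Ax\le w\max\{1,\Delta_\ell(x)/\varepsilon\}\qquad(x\in\mathcal X). \tag{8}$$

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $A$, and let $e_1$ be a top unit eigenvector. The definition of $A$ gives $\lambda_1\le\|e_1\|_K$, and (8) gives $\lambda_1\|e_1\|_K^2\le w$. Hence $\lambda_1\le w^{1/3}\le w/2$. Comparison with the harmonic series gives an index $r\ge2$ with $r\lambda_r\ge w/(2D)$.

Let $P$ project onto the top $r$ eigenvectors, and put $b=2rD$. By (8),

$$|Px|^2\le b\max\{1,\Delta_\ell(x)/\varepsilon\}. \tag{9}$$

**The vector $\bar\ell$.** Let $x_0$ maximize $|Px|^2-2b\Delta_\ell(x)/\varepsilon$ over $\mathcal X$. The maximum is nonnegative, so (9) implies $x_0\in K$. Define

$$\bar\ell=\tfrac1{10}\big(\ell-(\varepsilon/b)Px_0\big).$$

Maximality gives

$$|P(x-x_0)|^2\le(20b/\varepsilon)\langle\bar\ell,x-x_0\rangle. \tag{10}$$

In particular, $x_0$ minimizes $\bar\ell$. By (9), $(\varepsilon/b)|\langle Px_0,x\rangle|$ is at most $\varepsilon$ on $K$ and at most $\sqrt2$ on $\mathcal X$. Thus $\Delta_{\bar\ell}\le\varepsilon$ on $K$, and $\|\bar\ell\|_{\mathcal X}\le1/4$.

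**The map $B$.** Let $P'$ project onto an $m$-dimensional subspace of the range of $P$ that is orthogonal to $x_0$, where $m=r-1$. Identify this subspace with $\mathbb R^m$, and set $B=(\varepsilon/w)P'$. Since $|P'x|\le|P(x-x_0)|$, (10) proves (a). Part (c) follows from (F2).

By (F4) and Markov's inequality, $Ag\in CD\tilde K$ with probability at least $1/2$. The density of $P'Ag$ is at most $(2\pi\lambda_r^2)^{-m/2}$. Therefore $\operatorname{vol}(P'\tilde K)^{1/m}\ge c\lambda_r/D$. Since $0=P'x_0\in P'K$, we have $P'\tilde K\subseteq P'K-P'K$. Fact (F5) and the choice of $r$ now give (b). ∎

### B.4 Proof of Theorem 1(ii)

The bound $S(R)\ge S^*$ is immediate. Put $\theta=c_1/D^2$ for a small constant $c_1$, and let $\varepsilon=32R/(\theta^2T)\le1$. If $W(\varepsilon)<6$, Lemma 1 shows that $d$ and $W$ are bounded. The claim then follows because both worst-case regrets of any algorithm are at least $c\sqrt T$. Otherwise apply Lemma 2.

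**Bounded perturbations.** For $0<\gamma\le\theta/16$, define

$$G=\{u:\|B^\top u\|_K\le\varepsilon/\theta\},\qquad\ell(u)=\gamma(\theta\bar\ell-B^\top u).$$

The cap contains $\mathcal X$ shrunk by the factor $\varepsilon/2$ toward a point of $K$. Hence $\|v\|_{\mathcal X}\le(4/\varepsilon)\|v\|_K$, and $\|\ell(u)\|_{\mathcal X}\le1/2$ for $u\in G$.

By Lemma 2(c) and (F2),

$$\mathbf E\big[\mathbf 1_{g\notin G}\|B^\top g\|_K\big]\le(\theta/\varepsilon)\,\mathbf E\|B^\top g\|_K^2\le C\theta\varepsilon.$$

Fact (F6) therefore couples $g$ with any $y\in BK$ having a density so that

$$\mathbf E[\mathbf 1_{g\in G}\langle g,y\rangle]\ge m\,e^{h(y)/m}/\sqrt{2\pi e}-C\theta\varepsilon. \tag{11}$$

By Lemma 2(b), we can fix $c_1$ so that the right side is at least $2\theta\varepsilon$ whenever $h(y)\ge\log\operatorname{vol}(BK)-m$.

**The adversary.** Take $\gamma=\theta/16$. Draw $y$ uniformly from $BK$, and select $x(y)\in K$ with $Bx(y)=y$.

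In round $t$, compute the posterior law of $y$ given $\mathcal H_{t-1}$. It has a density, because each observation has likelihood in $[1/4,3/4]$. Draw $g_t$ given $y$ from the optimal coupling used in (11) for this posterior. Play

$$\ell_t=\ell(z_t),\qquad z_t=g_t\mathbf 1_{g_t\in G}.$$

For each fixed $y$, this is an admissible adversarial environment, and $x(y)$ is a fixed comparator.

Given $\mathcal H_{t-1}$ and $a_t$, the vector $g_t$ is standard Gaussian. Since $G$ is symmetric, $z_t$ has mean zero and covariance at most $I_m$. Feedback is binary, so it is determined in law by its mean. After averaging over $y$, the history thus has exactly the law that it has in the stochastic environment $\gamma\theta\bar\ell$.

**Information and regret.** Consider an algorithm with adversarial regret at most $R$ and worst-case stochastic regret $S$. The equality of laws gives $\gamma\theta\,\mathbf E\sum_t\Delta_{\bar\ell}(a_t)\le S$. By the chain rule, (F8), and Lemma 2(a),

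$$I(y;\mathcal H_T)\le2\gamma^2\,\mathbf E\sum_t|Ba_t|^2\le CmD\,\varepsilon S/W(\varepsilon)^2. \tag{12}$$

Suppose that $I(y;\mathcal H_T)\le m$. Then each posterior has expected entropy at least $\log\operatorname{vol}(BK)-m$. Jensen's inequality applied to (11) gives $\mathbf E\langle z_t,y\rangle\ge2\theta\varepsilon$. Since $\mathbf E\langle z_t,Ba_t\rangle=0$,

$$\mathbf E\langle\ell_t,a_t-x(y)\rangle=\gamma\theta\,\mathbf E[\Delta_{\bar\ell}(a_t)-\Delta_{\bar\ell}(x(y))]+\gamma\,\mathbf E\langle z_t,y\rangle\ge\gamma\theta\varepsilon.$$

Some $y$ then forces regret at least $\gamma\theta\varepsilon T=2R$, a contradiction.

Hence (12) gives $S\ge cW(\varepsilon)^2/(D\varepsilon)$. Lemma 1 gives $W(\varepsilon)^2\ge\theta^2W(R/T)^2/32$. Substituting $\varepsilon$ and $\theta$ completes the proof. ∎

### B.5 Proof of Lemma 3

If $W(\varepsilon)<6$, the lower bound follows from Lemma 1. Otherwise use the objects of B.4 at the given $\varepsilon$. Let $z$ be a standard Gaussian conditioned on $G$, and consider the stochastic environment $\ell(z)$. Applying (11) with uniform $y$ gives $\mathbf E\max_{x\in K}\langle z,Bx\rangle\ge2\theta\varepsilon$.

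Put $J=\mathbf E\sum_t|Ba_t|^2$ and $\Sigma=\mathbf E\sum_t\Delta_{\bar\ell}(a_t)$. Each likelihood is a positive affine function of $z$, so (F7) applies to every posterior. With (F8), this gives $I(z;\mathcal H_T)\le2\gamma^2J$. By (F7) and Cauchy–Schwarz,

$$\sum_t\mathbf E\langle z,Ba_t\rangle\le\sqrt{2T\,I(z;\mathcal H_T)\,J}\le2\gamma\sqrt T\,J.$$

The average regret is thus at least $\gamma(\theta\varepsilon T+\theta\Sigma-2\gamma\sqrt T\,J)$. Choose

$$\gamma=c\theta\min\{1,\ W(\varepsilon)^2/(dD\varepsilon\sqrt T)\}.$$

Lemma 2(a) gives $\theta\Sigma\ge2\gamma\sqrt T\,J$, which proves the lower bound.

For the upper bound, take $\rho=\lceil CL\,W(1/T)\sqrt T\rceil$. We may assume $\rho\le T$. Run the epochs of Section 4.2 without the second test, and play $x_s$ in place of $\mathsf A$. By B.2, apart from failure events that contribute $O(1)$ in total, epoch $s$ has expected regret at most $\frac54\varepsilon_sT_s=200\rho$. ∎

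### B.6 Proof of Corollary 1

(a) If $R^*\gtrsim T$, use a nearly optimal stochastic algorithm, whose adversarial regret is at most $2T$. Otherwise apply the two parts of Theorem 1 at polylogarithmic multiples of $R^*$. By Lemma 1, these multiples change $W$ only by polylogarithmic factors.

(b) Take $R=Cd\sqrt{T\log T}\ge3R^*$ [Bubeck et al., 2012]. The claim is trivial if $R>T$. Otherwise $W(R/T)^2\sqrt T/d\le R$. Lemma 3 then gives $TW(R/T)^2/R\lesssim S^*$, and Theorem 1(i) applies.

(c) By (a) and Lemma 1, we may assume $T\ge d$ and $3R^*\le cT/D^4$. Put $W=W(3R^*/T)$. Since $S(3R^*)\le3R^*$, Theorem 1(ii) gives $W\sqrt T\lesssim R^*$. As $W\le d$, Lemma 3 gives $S^*\gtrsim W^2\sqrt T/d$. Multiplying by $S^*\ge c\sqrt{dT}$ yields $W\sqrt T\lesssim d^{1/4}S^*$. Thus $TW^2\lesssim d^{1/4}S^*R^*$. Apply Theorem 1(i) with $R=3d^{1/8}R^*$. ∎

### B.7 A lemma for bounding the cap width

**Lemma 4.** *Let $\mathcal X=\operatorname{conv}\mathcal V$ and $\varepsilon\le1$. Suppose that, for every $\ell\in\mathcal L$ and $\delta\in[\varepsilon,4]$, some design $p$ supported on $K_\ell(4\delta)$ satisfies*
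$$\mathbf E\|H(p)^{-1/2}g\|_{\mathcal V\cap K_\ell(\delta)}\le w_0.$$
*Then $W(\varepsilon)\le Cw_0\sqrt{\log(4/\varepsilon)}$.*

*Proof.* Let $\delta_i=2^i\varepsilon$ for $0\le i<N:=1+\lceil\log_2(2/\varepsilon)\rceil$. Represent a point of $K_\ell(\varepsilon)$ as a mixture of $\mathcal V$. For $i\ge1$, gaps in $(\delta_{i-1},\delta_i]$ have total weight at most $2^{1-i}$. Hence

$$\|v\|_{K_\ell(\varepsilon)}\le\sum_i2^{1-i}\|v\|_{\mathcal V\cap K_\ell(\delta_i)}.$$

Give weight $2^{-i}/(4N)$ to the design for $\delta_i$, and the rest to a minimizer of $\ell$. The mean lies in $K_\ell(\varepsilon)$. By (F2), the width is at most $\sum_i2^{1-i}\sqrt{2^{i+2}N}\,w_0\le C\sqrt N\,w_0$. ∎

### B.8 Proof of Theorem 3

Let $\mathcal V$ be the union of the $n$ block unit balls, so that $\mathcal X=\operatorname{conv}\mathcal V$.

**Width.** Every design has $\operatorname{tr}H\le1$, so some diagonal block has $\operatorname{tr}H_{ii}\le1/n$. Since $(H^{-1})_{ii}\succeq H_{ii}^{-1}$, that block of $H^{-1/2}g$ has second moment at least $nk^2$. By (F2), $W\ge ck\sqrt n=c\,d^{5/6}$.

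Conversely, mix a G-optimal design on $\mathcal V\cap K_\ell(\delta)$ equally with a nonsingular design on the cap. The image of $\mathcal V\cap K_\ell(\delta)$ under $H^{-1/2}$ has radius at most $\sqrt{2d}$ and lies in $n$ subspaces of dimension $k$. Its width is at most $\sqrt{2d}\,(\sqrt k+\sqrt{2\log n})$. Lemma 4 gives $W(1/T)\lesssim d^{5/6}$.

**Three of the minimax bounds.** Exponential weights on a $1/T$-net of $\mathcal V$ with at most $n(3T)^k$ points gives $R^*\lesssim\sqrt{dkT}$ [Bubeck et al., 2012]. Theorem 1(ii) and $S(3R^*)\le3R^*$ give the matching lower bound. Lemma 3 with $\varepsilon=1$ gives $S^*\gtrsim k\sqrt T$. It remains to prove $S^*\lesssim k\sqrt T$.

**A stochastic algorithm.** Put $r_i=|\ell^{(i)}|$ and $r=\max_ir_i$. Use phases $\varepsilon=1,\frac12,\frac14,\dots$ while $\varepsilon\ge k/\sqrt T$, stopping if the horizon is reached. Maintain a number $\bar r$ and a set of active blocks, including a best block, such that

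$$\max\{r,\varepsilon\}\le\bar r\le r+\varepsilon,\qquad r_i\ge r-\varepsilon\ \text{ for active }i. \tag{13}$$

Initially $\bar r=1$ and all blocks are active. In each phase put $\eta=\bar r\varepsilon/24$.

For each active block, play every basis vector $2q$ times, where $q=\lceil CL\sqrt k/(\bar r\varepsilon)\rceil$. Form independent estimates $u=\ell^{(i)}+\xi$ and $u'=\ell^{(i)}+\xi'$. Hoeffding's inequality, applied coordinatewise and then conditionally on $\xi$, gives

$$|\xi|^2,|\xi'|^2\le\sqrt k\,\bar r\varepsilon,\qquad|\langle\xi,\xi'\rangle|\le\eta/2.$$

Let $v=(u+u')/2$, so that $|v|^2\le4\sqrt k\,\bar r^2$. Play $-v/|v|$, or $0$ if $v=0$, for $\lceil CL\sqrt k/\varepsilon^2\rceil$ rounds. This estimates $\langle\ell^{(i)},v\rangle$ within $\eta/4$. For large $C$, all these estimates hold simultaneously with probability at least $1-1/T$.

The identity

$$r_i^2=2\langle\ell^{(i)},v\rangle-\langle u,u'\rangle+\langle\xi,\xi'\rangle$$

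now yields an estimate $s_i$ with $|s_i-r_i^2|\le\eta$. Retain the blocks with $s_i\ge\max_js_j-2\eta$, and set the new $\bar r$ to $\max\{\varepsilon/2,\sqrt{\max_js_j+\eta}\}$.

This preserves (13) with $\varepsilon/2$ in place of $\varepsilon$. Indeed, $r^2+2\eta\le(r+\varepsilon/2)^2$. Also, when $r\ge\varepsilon/2$, a retained block has $r-r_i\le4\eta/r\le\varepsilon/2$.

**Its regret.** The basis plays cost at most $4kqr\le CLk^{3/2}/\varepsilon$ per block. The gap of $-v/|v|$ is at most

$$\varepsilon+\min\{2r_i,\ 2|v-\ell^{(i)}|^2/r_i\}\le7\sqrt k\,\varepsilon,$$

because either $r_i\le\varepsilon$ or $\bar r\le3r_i$. Each phase thus costs at most $CLnk^{3/2}/\varepsilon=CLk^2/\varepsilon$. The sum over phases is at most $CLk\sqrt T$.

Afterward, run a $k$-dimensional linear bandit algorithm on any active block. By (13), this adds $O(k\sqrt{T\log T})$ regret. Hence $S^*\lesssim k\sqrt T$.

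**Trade-off.** The formula for $S(R)$ follows from Theorem 1. Part (ii) of that theorem shows that every algorithm satisfies

$$\mathrm{Adv}(\mathsf A)\gtrsim\min\{T,\ d^{5/3}T/\mathrm{Sto}(\mathsf A)\}.$$

Since $T\ge d\sqrt T$, this proves the last claim of Theorem 3, and also $\kappa\gtrsim d^{1/12}$. Theorem 1(i) with $R=3d^{1/12}R^*$ gives the matching upper bound. ∎

### B.9 Proof of Theorem 4

Let $k=n^2$ and $m=36k$. The space $\mathbb R^d=(\mathbb R^m)^n\times(\mathbb R^k)^n$ has $n$ *code* blocks and $n$ *payload* blocks.

**A tree code.** A node of depth $j\le n$ is a sequence $v=(y_1,\dots,y_j)$ with $y_i\in\{\pm1\}^k$. Let $y(v)$ be this sequence padded with zeros. We assign to $v$ a vector $\sigma(v)$ with $\pm1$ entries in the first $j$ code blocks and zeros afterward, extending the vector of its parent. We require the following property: if two nodes of depth $l$ have their last common ancestor at depth $j$, their codes differ in at least $m(l-j)/3$ coordinates.

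To obtain such a code, identify signs with $\mathbb F_2$, and let block $l$ be $\sum_{i\le l}G_{l-i}y_i$ for independent uniform matrices $G_i$. A difference sequence of length $s$ with nonzero first entry produces $ms$ uniform bits. The property therefore fails with probability at most $\sum_{s\ge1}2^{ks}e^{-ms/18}<1$.

**The action set.** Let $U_l$ and $U'_l$ be the $\ell_1$ unit balls on code blocks $\ge l$ and payload blocks $\ge l$, respectively. Let $Q_l$ be the cube $[-1,1]^k$ in payload block $l$. These sets equal $\{0\}$ when $l>n$.

For $l>j$, round $l$ down to a multiple of the largest power of two not exceeding $\max\{1,(l-j)/8\}$. Call the result $r_j(l)$. Then

$$j+\tfrac78(l-j)\le r_j(l)\le l.$$

Moreover, $r_j(l)$ is nondecreasing in $j$, and it takes $O(\log n)$ values for fixed $j$. Define

$$Z_j=\tfrac34m\sum_{l=j+1}^nU_{r_j(l)},\qquad Y_j^\circ=Q_{j+1}+4k\big(2(n-j)-1\big)U'_{j+2},$$

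$$Y_j=\operatorname{conv}\big(Y_j^\circ\cup8k(n-j)U'_{j+2}\big).$$

For $v$ of depth $j$, put $X_v=(\sigma(v)+Z_j)\times(y(v)+Y_j)$. Define $X_v^\circ$ in the same way with $Y_j^\circ$. The action set is $\mathcal A=\bigcup_vX_v$, and the polytope is its convex hull.

Each $X_v$ is the convex hull of points $(\sigma(v)+\zeta,\ y(v)+\zeta'+q)$. Here $\zeta$ is a vertex of $Z_j$, and $\zeta'$ is a vertex of one of the two scaled copies of $U'_{j+2}$. For the first copy $q\in Q_{j+1}$, and for the second $q=0$. Let $\mathcal V$ consist of all these points. Group them into classes according to $j$, $\zeta$, $\zeta'$, and the copy used. Equal summands in $Z_j$ merge by convexity, so there are $\exp(O(\log^2d))$ classes.

**Structure of caps.** Fix $\ell\in\mathcal L$ and $\delta\in[1/T,4]$, and put $K=K_\ell(4\delta)$. Let $t_i>0$ be the largest $t$ such that $K$ contains a pair $x\pm te_i$. Call a depth $j<n$ *used* if $X_v^\circ$ meets $K_\ell(\delta)$ for some node $v$ of depth $j$.

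Let $N_l$ be the largest absolute coordinate of $\ell$ in payload blocks $\ge l$, with $N_{n+1}=0$. The set at the root contains every payload basis vector, so $N_l\le1$.

Suppose $j$ is used, as witnessed by a point $x$ with cube part $q$. Then $x-q\pm4ke_i\in\mathcal X$ for every payload coordinate $i$ in blocks $\ge j+2$. Gaps are nonnegative, so

$$4kN_{j+2}\le\Delta_\ell(x-q)\le\delta+kN_{j+1}.$$

If $kN_{j+1}>\delta$, this gives $N_{j+2}\le N_{j+1}/2$. That can happen for only $O(L)$ depths.

Let $j_0$ be the first used depth with $kN_{j_0+1}\le\delta$, or $n$ if there is none. At that depth $\Delta_\ell(x-q)\le2\delta$. Hence $t_i\ge4k$ throughout payload blocks $\ge j_0+2$. Let $E$ be the span of the payload blocks $j+1$ for used $j\le j_0$. Then $\dim E\le CkL$.

We claim that any two points $a,a'\in\mathcal V\cap K_\ell(\delta)$ in the same class satisfy

$$\sum_{i:\,e_i\notin E}|a_i-a_i'|/t_i\le C\log n. \tag{14}$$

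Let their nodes have depth $J$, with last common ancestor $v$ of depth $j$. If $J=j$ and $a\ne a'$, then $j$ is used and the points differ only in payload block $j+1$.

Suppose $J>j$, and put $\bar a=(a+a')/2$. We show that $\bar a\pm te_i\in X_v^\circ$ in two cases.

- *The coordinate $i$ lies in code block $l\in(j,J]$, and $t=m(l-j)/12$.* For each $l'\le J$, the average of the two codes has $\ell_1$ mass at most $\frac23m(l'-j)$ in blocks $(j,l']$. Adding $\pm te_i$ leaves this mass at most $\frac34m(l'-j)$. Cut the mass in blocks $(j,J]$, in block order, into portions of size $\frac34m$. This places that part of the vector in $\frac34m\sum_{l'=j+1}^JU_{l'}$. The sum of this set and $Z_J$ is contained in $Z_j$.

- *The coordinate $i$ lies in a payload block $\ge j+2$, and $t=4k(J-j)$.* The payload of $\bar a$, minus $y(v)$, lies in $Q_{j+1}+\big(k(J-j-1)+8k(n-J)\big)U'_{j+2}$. Adding $\pm te_i$ keeps it in $Y_j^\circ$.

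In both cases the two endpoints have gap at most $2\delta$, so $t_i\ge t$. Also, $j$ is used.

The entries of $a-a'$ are at most $2$ in absolute value. They are supported on code blocks $j+1,\dots,J$ and payload blocks $j+1,\dots,J+1$. The code blocks contribute at most $24\sum_{l>j}(l-j)^{-1}$ to (14). Payload blocks beyond $j+1$ contribute at most $1/2$. Finally, whether or not $J>j$, payload block $j+1$ either lies in $E$ or contributes at most $1/2$. This proves (14).

**Width.** Choose one representative from each class that meets $K_\ell(\delta)$. By (14), each point of $\mathcal V\cap K_\ell(\delta)$ is a sum of three vectors:

- a representative;
- an element of $C\log n\cdot\operatorname{conv}\{\pm t_ie_i\}$;
- an element of $E$.

The third vector lies in $C\log n\cdot((K-K)\cap E)$, because $a-a'$ and all $\pm t_ie_i$ lie in $K-K$.

Mix three designs equally. The first is G-optimal on the representatives. The second is uniform on the endpoints defining the $t_i$. The third is G-optimal on $(K-K)\cap E$, with each difference replaced by its two endpoints in $K$.

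Use (F1) and $\frac12(xx^\top+x'x'^\top)\succeq\frac14(x-x')(x-x')^\top$. The three parts have widths at most $C\sqrt d\log d$, $C\log n\sqrt{d\log d}$, and $C\log n\cdot\dim E$, respectively. Since $\sqrt d\le7k$, Lemma 4 gives $W(1/T)\lesssim k$. Lemma 3 then gives $S^*\lesssim k\sqrt T$.

**Lower bounds.** We may assume that the player acts in $\mathcal A$. Draw a uniform leaf $(y_1,\dots,y_n)$, and use its action as the comparator. Use $n$ phases of length $T'=\lfloor T/n\rfloor$, followed by zero losses.

In phase $j=0,\dots,n-1$, reveal the ancestor $v$ of depth $j$. Let the loss be $-\sigma(v)/(4d)$ on the code coordinates and $-\gamma y_{j+1}$ on payload block $j+1$, where $\gamma=(32T')^{-1/2}$. Both parts of any action have $\ell_1$ norm at most $d$. Since $T\ge d^9$ gives $\gamma\le1/(8d^4)$, all mean losses lie in $[-1/2,1/2]$.

Call an action *inside* if it lies in $X_u$ for $u=v$ or for a descendant $u$ of $v$. An inside action has $\langle\sigma(v),a\rangle=jm$, and its payload block $j+1$ lies in $Q_{j+1}$.

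Every other action has $\langle\sigma(v),a\rangle\le jm-1$. For nodes of depth at least $j$, this follows from the code distance. For depth $J<j$, the inner product is at most $Jm+\frac34m\cdot\frac87(j-J)$. An outside round therefore has regret at least $\gamma k+1/(8d)$.

Let $M$ be the expected number of outside rounds in the phase. Let $\mu_{t,i}$ be the posterior mean of coordinate $i$ of $y_{j+1}$ before round $t$. The expected regret of the phase is at least

$$\frac M{8d}+\gamma\sum_{t,i}\big(1-\mathbf E|\mu_{t,i}|\big).$$

Conditioning on the other coordinates can only increase the information about coordinate $i$. Fact (F8) and Pinsker's inequality thus give $\mathbf E\mu_{t,i}^2\le4\gamma^2(T'+d^2M)$.

If $M\le T'/d^2$, the second term of the regret bound is at least $\gamma kT'/2$. Otherwise the first is at least $\gamma kT'$. Summing over phases gives $R^*\ge ck\sqrt{nT}$. A single phase of length $T$ at the root gives $S^*\ge ck\sqrt T$.

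Finally, $TW(R^*/T)^2\lesssim k^2T\lesssim S^*R^*$, so Corollary 1(a) gives $\kappa\lesssim1$. ∎
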